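# Beyond Weisfeiler–Lehman, One Pair at a Time: A Nearly Exponential Depth Lower Bound for Topologically-Augmented Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology with learned filtrations makes equivariant graph networks more expressive, in the sense that more pairs of graphs are separated by some choice of parameters. We show that no network of polynomial depth attains this power on all pairs at once. We study the architecture of Jones et al., with its tie-merged node features, at any fixed tensor order and over any fixed prime field $\mathbb F_p$. We construct $2^m$ vertex-labelled graphs of size $O(m\log^2 m)$, any two of which are separated by a pairwise network with one layer. Yet every network with $L$ layers, whatever its width and weights, has the same output on all but $O(Lm^2)$ of them. Separating them all therefore takes depth $2^{\Omega(n/\log^2 n)}$ on $n$ vertices, and random initialization at polynomial depth almost never separates a random pair. The bound also holds for an idealized model that reads entire persistence diagrams. For that model, measured in the number of simplices, it is optimal up to the squared logarithm. Finally, deciding whether a pairwise network can separate two given labelled graphs is NP-hard.

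## 1 Introduction

Expressivity theorems for graph neural networks usually say that for every suitable pair of graphs there are parameters that separate it. For the Weisfeiler–Lehman (WL) hierarchy, the order of these quantifiers is harmless. The pairwise networks of [20] match 3-WL. With analytic activations and polynomially many layers, almost every choice of their weights does so on all pairs of a finite family simultaneously [15].

Persistent homology offers a way past this hierarchy [3]. Jones, Schardt, Bilakanti, Iyadomi and Chang [19] interleave equivariant tensor layers with the persistent homology of learned filtrations on the clique complex. They prove that the pairwise model is strictly more expressive than 3-WL, using parameters chosen by hand for one pair of graphs. They then ask whether the gain survives random initialization, and report that it does on several pairs of strongly regular graphs. One might hope for a general theorem of the kind proved in [15], especially since each layer can adapt its filtration to the diagrams computed before it.

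We prove that no such theorem holds. A filtration can act as the combination of a lock. There are graphs on which one filtration exposes a difference, while wrong guesses reveal nothing about the right one. A more complete discussion of earlier work is in Appendix A.

**Contributions.** Our graphs are vertex-labelled. The prime $p$, the tensor order and the dimension bound $D\ge2$ of the complex are arbitrary constants.

First, we prove a *depth lower bound* (Theorem 4). A single network needs $2^{\Omega(n/\log^2 n)}$ layers to separate all pairs of $n$-vertex graphs that one-layer networks over $\mathbb F_p$ separate individually. The bound holds even if each layer reads entire diagrams, chooses its own field, and picks its filtration by an arbitrary computation on WL colours and earlier diagrams. In this stronger model, the worst-case number of layers needed on graphs with $c$ WL classes of simplices is $2^{\Theta(c)}$ (Proposition 3).

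Second, we deduce that *random initialization fails* on these graphs, for every distribution of weights (Corollary 5).

Third, we show that knowing the pair in advance does not make the problem easy. Deciding whether a pairwise network can separate it is *NP-hard* (Theorem 6).

## 2 Preliminaries

**Graphs and notation.** Graphs are finite, simple and vertex-labelled. Fix $D\ge2$ and $k\ge D+1$. We write $K(G)$ for the clique complex of $G$ up to dimension $D$, and $N$ for its number of simplices. The submatrix of the boundary matrix $\partial_d$ with rows $R$ and columns $C$ is $\partial_d[R,C]$. Implicit constants may depend on $p$, $k$ and $D$.

**Weisfeiler–Lehman types.** In the bijective $k$-pebble game on two graphs, Spoiler picks up one of $k$ pairs of pebbles and Duplicator names a bijection between the vertex sets. Spoiler then places the pair on a vertex and its image. Duplicator wins if the pebbles always define a label-preserving partial isomorphism.

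Two tuples of length at most $k$, possibly in different graphs, have the same *type* if Duplicator wins from that position. Types correspond to the stable colours of $k$-WL in the convention of [19], and for fixed $k$ they can be compared in polynomial time [5, 11, 12]. We use two immediate properties.

- **(T1)** The type of a tuple determines its labels, equalities and adjacencies, and the type of every tuple of length at most $k$ formed from its entries.
- **(T2)** The type of a tuple of length less than $k$ determines the multiset of types of its one-vertex extensions.

The type of a graph is that of its empty tuple. The type of a simplex is the set of types of its orderings. By (T2), the type of $G$ determines how many simplices of each type it has.

**Persistent homology.** A filtration is a real function on $K(G)$ that is non-decreasing along inclusions. Its diagrams are governed by ranks.

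**Proposition 1** (Pairing lemma [6]). *Let $f$ be a filtration and let $\lambda\le\lambda'$. Over any field, the number of persistence pairs $(\sigma,\tau)$ with $\dim\tau=d$, $f(\sigma)\ge\lambda$ and $f(\tau)\le\lambda'$ equals*
$$\operatorname{rank}\partial_d[\{f\ge\lambda\},\{f\le\lambda'\}].$$

These ranks, together with the number of simplices of each dimension and value, therefore determine the diagrams. This includes essential classes and pairs of lifetime zero.

**The architecture.** A *network* means the model of [19], evaluated in exact arithmetic. It keeps a feature vector on each $r$-tuple of vertices, and is *pairwise* if $r=2$. The pairwise input has the adjacency matrix in one channel and one-hot labels on the diagonal. Each layer has five steps.

1. Apply equivariant linear maps, pointwise MLPs and matrix products.
2. Score each simplex $\sigma$ by an MLP $\rho$ of the mean feature over $\sigma^r$. Obtain a filtration by maximizing the score over faces.
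3. Compute the diagrams. In each dimension, embed the finite pairs by an MLP and average them with softmax attention.
4. For each vertex $u$, take the same average over the pairs that involve $u$. Involvement is *tie-merged*: $u$ is involved if it lies in any simplex with the same dimension and value as the birth simplex or the death simplex.
5. Apply LayerNorm to these vectors and fuse them into the features by a gated pointwise update.

The output is an MLP of sums or maxima of the final features. Our positive results embed only lifetimes in step 3. Our lower bounds allow any embedding.

## 3 Networks as Persistence Queries

We prove the lower bounds in a model that removes all limits on computation and counts only diagrams.

A *$(k,L)$-procedure* is given the type of its input graph $G$ and makes $L$ queries in sequence. Each query names a field and a real function on types of simplices that induces a filtration of $K(G)$. The answer is the full collection of persistence diagrams. Each query, and the final output, may be an arbitrary function of everything received so far. The procedure is *over $\mathbb F_p$* if it uses only that field.

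**Lemma 2** (Simulation). *If $2r\le k$, every network of order $r$ with $L$ layers is computed by a $(k,L)$-procedure.*

The proof is in Appendix B.1. Its main point is that tie-merged involvement depends only on the type of a vertex and on the diagram. Several networks, or several filtrations in one layer, are covered by taking $L$ to be the total number of filtrations.

**Proposition 3** (Exhaustive search).

*(i) For any field and any sets $R,C$ of vertex and edge types, $\operatorname{rank}\partial_1[R,C]$ is determined by the type of the graph.*

*(ii) Two graphs of the same type are separated by some procedure over $\mathbb F_p$ if and only if $\operatorname{rank}_{\mathbb F_p}\partial_d[R,C]$ differs between them for some $d$ and some sets of types $R,C$.*

*(iii) On graphs with at most $c$ types of simplices, one $(k,D2^c)$-procedure separates every pair that any procedure over $\mathbb F_p$ separates.*

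We prove this in Appendix B.2.

### 3.1 Expressivity Analysis

Our main result says that exhaustive search cannot be improved by much.

**Theorem 4** (Depth lower bound). *Fix a prime $p$, $D\ge2$ and $k\ge D+1$. For every $m\ge2$ there are labelled graphs $G_x$, $x\in\{0,1\}^m$, all of the same type, with $N=O(m\log^2m)$ simplices each and $c=O(m)$ types of simplices, such that:*

*(i) any two of them are separated by a pairwise network over $\mathbb F_p$ with one layer;*

*(ii) every $(k,L)$-procedure, over any fields, has the same output on all but at most $Lc^2$ of them.*

By Lemma 2, a network of order at most $k/2$ that separates all these graphs has depth
$$L\ \ge\ (2^m-1)/c^2\ =\ 2^{\Omega(N/\log^2N)}.$$
The number $n$ of vertices satisfies $m\le n\le N$, so this is also $2^{\Omega(n/\log^2 n)}$. For procedures, Proposition 3 gives the upper bounds $2^{O(c)}$ and $2^{O(N)}$. The proof of Theorem 4 is assembled in Appendix B.3 from the lemmas of Section 4.

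**Corollary 5** (Random initialization). *Draw a network of order at most $k/2$ with $L$ layers from any distribution. It separates a uniformly random pair of the graphs $G_x$ with probability at most $2Lc^2/2^m$. If the law of the network is invariant under permuting the input label channels, the same bound holds for every fixed pair.*

The invariance hypothesis holds for the usual initializations with independent, identically distributed weights in each matrix. The proof is in Appendix B.4. Unlabelled strongly regular graphs do not exhibit this obstruction. On them the first filtration of a pairwise network can depend only on the dimension of a simplex, so there is no combination to find.

**Theorem 6** (Hardness of separation). *Fix $p$, $D\ge2$ and $k\ge\max(4,D+1)$. Given two labelled graphs, it is NP-hard to distinguish between the following cases:*

*(a) a one-layer pairwise network over $\mathbb F_p$ separates them;*

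*(b) no $(k,L)$-procedure separates them, for any $L$ and any fields.*

*Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(N)}$. In particular, separability by pairwise networks over $\mathbb F_p$ is NP-hard. Separability by procedures over $\mathbb F_p$ is NP-complete and is decidable in time $2^{O(N)}$.*

Under ETH, then, it is harder to decide whether the model can tell two graphs apart than whether they are isomorphic, which takes quasipolynomial time [2]. The reduction is in Appendix B.5.

## 4 Construction

We first build a gadget that marks an edge invisibly to $k$-WL. We then use it to reduce persistence queries to counting the components of a hidden graph, and finally choose that graph to be a lock.

### 4.1 A hidden mark on an edge

Let $B$ be the triangulated square on $\{0,\dots,k\}^2$, in which two points are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Its 3-cliques are exactly its faces, and it has no 4-clique. Put $a=(0,0)$, $b=(1,0)$ and $H=B-\{a,b\}$, and fix a vertex $v_0$ of $H$.

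For $t\in\{0,1\}$, the graph $W_t$ is a Cai–Fürer–Immerman construction [5] modulo $p$. Its vertices are $a$, $b$ and all pairs $(v,\alpha)$, where $v\in V(H)$ and $\alpha$ assigns an element of $\mathbb F_p$ to each neighbour of $v$ in $H$, subject to
$$\sum_u\alpha(u)=t\cdot[v=v_0].$$
The vertices $(u,\alpha)$ and $(v,\beta)$ are adjacent if $uv\in E(H)$ and $\alpha(v)+\beta(u)=0$. The vertex $(v,\alpha)$ is adjacent to $a$ or $b$ whenever $v$ is, and $ab$ is an edge. Each vertex is labelled by its projection to $B$. Let $R^\circ$ be the set of edges that project to interior edges of $B$.

**Lemma 7** (Hidden mark). *The graphs $W_0$ and $W_1$ have the same type. Over $\mathbb F_p$, the graph $W_t$ has a 2-chain whose boundary vanishes on $R^\circ$ and is nonzero on $ab$ if and only if $t=0$.*

The proof is in Appendix C.1.

### 4.2 Boards

A *board* consists of a triangle-free base graph with oriented edges, a nonempty *fibre* of *ports* over each node, and a nonempty *bundle* of *slots* over each base edge. A slot is a pair of ports, one from each of the two fibres. We require a group $\Gamma$ of permutations of the ports that preserves every fibre and every bundle and is transitive on each of them.

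A *marking* $M$ is a set of slots. It defines a graph $G(M)$ as follows.

1. Take the ports as vertices and *all* slots as edges.
2. Add an apex $o$ adjacent to every port. We call the result the *frame*.
3. Glue a copy of $W_0$ to each marked slot and a copy of $W_1$ to each unmarked slot. The edge $ab$ is identified with the slot, following the orientation of the base edge.

The apex has its own label, a port is labelled by its base node, and a gadget vertex $(v,\alpha)$ is labelled by $v$ and its base edge. The graph has no 4-clique. Its triangles are those of the gadgets and the *cone triangles* $o\cup e$ over slots $e$. Its size is linear in the number of ports and slots.

A *setting* consists of a union $A$ of fibres and, for each bundle, one of four states: *none*, *marked*, *unmarked* or *all*. Given $M$, the states select the corresponding slots in each bundle. Let $\operatorname{comp}(M)$ be the number of connected components of the graph of ports and selected slots that lie entirely in $A$. Call two markings *comparable* if they mark equally many slots in each bundle.

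**Lemma 8** (Rank formula). *For a fixed board, all graphs $G(M)$ have the same type, and their number of simplex types is linear in the size of the base graph. For every field and all sets $R,C$ of edge and triangle types, there is a setting such that*
$$\operatorname{rank}\partial_2[R,C]=\kappa(M)-\operatorname{comp}(M)\quad\text{in every }G(M),$$
*where $\kappa$ takes equal values on comparable markings.*

**Lemma 9** (Realization). *Consider a setting in which $A$ contains all ports and every state is* none *or* marked. *If $M,M'$ are comparable and $\operatorname{comp}(M)\ne\operatorname{comp}(M')$, then a one-layer pairwise network over $\mathbb F_p$ separates $G(M)$ from $G(M')$.*

Lemma 8 limits what any query can learn, while Lemma 9 applies to the actual architecture, with its pooling and normalization. They are proved in Appendices C.2 and C.3.

### 4.3 A combination lock

**A permutation of large order.** Let $q_1,\dots,q_\nu$ be the shortest initial sequence of primes whose product exceeds $m$. Let $w$ be the least multiple of 4 that is at least $\max(12,\sum_j q_j)$. Chebyshev's estimates give $q_\nu=O(\log m)$, so $w=O(\log^2m)$.

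Choose disjoint intervals of lengths $q_1,\dots,q_\nu$ in $\mathbb Z_w$. Let $\pi$ act on each interval as the cycle $0\to2\to4\to\cdots\to3\to1\to0$, and let it fix all other points. Thus $\pi$ moves no point by more than 2. Let $X$ contain one point from each interval. Then $|X|<w/2$, and
$$\pi^jX\notin\{X,\ \mathbb Z_w\setminus X\}\qquad(1\le j\le m).\tag{1}$$

**The board.** The base graph is a chain of $m$ diamonds. It has hubs $h_0,\dots,h_m$, and branch nodes $g_{i,0},g_{i,1}$ adjacent to $h_{i-1}$ and $h_i$ for $1\le i\le m$. Two further leaves, the *ends*, are attached to $h_0$ and $h_m$. All edges are oriented along the chain.

Each end has fibre $\{0,1\}$ and a complete bipartite bundle to its hub. All other fibres are copies of $\mathbb Z_w$. Hub fibres are divided into cells $\{4j,\dots,4j+3\}$, and branch fibres into cells $\{4j+2,\dots,4j+5\}$. A hub port and a port of an adjacent branch form a slot if their cells intersect as subsets of $\mathbb Z_w$. Such a bundle is a cycle of $w/2$ cells, with a $K_{4,4}$ between consecutive cells. It has $8w$ slots and contains every pair at distance at most 2.

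Let $\Gamma$ be generated by the permutations of any one cell or end fibre, and by the maps $u\mapsto u+4$ and $u\mapsto3-u$ applied to all copies of $\mathbb Z_w$ at once. The last two maps act transitively on the edges of the cycle of cells. Hence $\Gamma$ is transitive on every fibre and bundle.

**The markings.** For $x\in\{0,1\}^m$, the marking $M_x$ consists of:

- the slots $(u,u)$ over $h_{i-1}g_{i,x_i}$;
- the slots $(u,\pi u)$ over $h_{i-1}g_{i,1-x_i}$;
- the slots $(u,u)$ over both edges $g_{i,j}h_i$;
- in each end bundle, the slots joining $X$ to port 1 and its complement to port 0.

Every bundle has $w$ marks, so these markings are comparable. We set $G_x=G(M_x)$.

**Lemma 10** (Wrong guesses reveal nothing). *In every setting, $\operatorname{comp}(M_x)$ is the same for all $x$, with at most one exception. For each $y$, there is a setting of the kind in Lemma 9 in which $\operatorname{comp}(M_y)\ne\operatorname{comp}(M_x)$ for all $x\neq y$.*

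Each wrong branch applies $\pi$ once, and by (1) these errors never cancel. The ends detect whether an error occurred, but not how many. The full proof is in Appendix C.4.

## 5 Conclusion

The topological branch of [19] differs from its equivariant branch in a basic way. One layer can suffice for each pair in a family, while a network that handles the whole family needs nearly exponential depth. Width, any fixed increase in tensor order, and adaptivity between layers do not close this gap. Corollary 6 of [19] therefore cannot be strengthened to say that one network of polynomial depth, trained or random, attains the expressive power of the model.

Our results have three restrictions.

- They are worst-case statements about graphs with $\Theta(m)$ labels.
- They concern tie-merged node features. A rule that attributes bars to particular simplices among ties need not satisfy Lemma 2.
- The separating networks work in positive characteristic. For large $k$ this is unavoidable, since rational ranks are definable in counting logic [14].

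We do not know whether the factor $\log^2N$ in the exponent can be removed.

## A Related Works

**Expressivity of learned filtrations.** Filtrations were learned end to end in [13], and [16] uses several of them in one layer. Comparisons with WL appear in [3, 16, 19]. The closest structural result is [17], which characterizes the pairs of graphs that some colour filtration separates in dimension zero, by the existence of a separating set of colours. Proposition 3(ii) is a rank analogue of that characterization. Recent descriptors are still compared by the existence of parameters for each pair [9].

**Uniform separation.** The distinction between pairwise and uniform separation is emphasized in [15], which proves that analytic pairwise networks without topology achieve both at almost every parameter value. Theorem 4 and Corollary 5 show that the analogous statement fails at polynomial depth once persistence is added.

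**Techniques.** The gadget of Section 4.1 adapts [5], and its pebble-game analysis follows [8]. It is known that linear algebra over a finite field detects the twist in such graphs [4, 7, 14], and Lemma 7 is a simplicial form of that fact. The elimination argument in Appendix B.3 is the usual one for learning a singleton by queries [1]. Cycles of distinct prime lengths are the classical way to obtain a permutation of large order. The reduction in Appendix B.5 is in the spirit of the hardness of paths avoiding forbidden pairs [10].

**Positioning of our work.** The results above on persistence establish that a useful filtration exists. We bound the cost of finding one. The new ingredients are the rank formula, which accounts for every filtration by WL types, and a lock that gives no partial information to adaptive queries. We know of no earlier superpolynomial lower bound on the number of adaptive persistence layers needed to match what one layer can do pair by pair.

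## B Deferred Proofs from Section 3

### B.1 Proof of Lemma 2 (Simulation)

We show by induction that each feature is a function of the type of its index tuple and of the earlier answers, and that the procedure knows this function. For the input, this is (T1).

An equivariant linear map sums features over a second $r$-tuple, with coefficients that depend only on the equality pattern of the $2r$ indices. A matrix product sums over one extra vertex. Since $2r\le k$, both preserve the claim by (T1) and (T2). So do pointwise maps.

By (T1), the score of a simplex and its maximum over faces are functions of the type of the simplex. The procedure can thus ask for the diagrams of this layer. They determine the graph-level vector.

Whether $u$ lies in a simplex of given dimension and value is determined by the type of $u$, by (T2) and $D+1\le k$. Hence the type of $u$ and the diagrams determine the multiset of pairs that involve $u$, and with it the node-level vector. Normalization and fusion are pointwise, which completes the induction. The readout depends only on how many tuples have each type, and the type of $G$ determines this. ∎

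### B.2 Proof of Proposition 3 (Exhaustive search)

(i) Let $(V,E)$ be any graph and let $A\subseteq V$. The left kernel of its oriented incidence matrix, restricted to the rows $A$, consists of the functions that vanish outside $A$ and are constant on components. Over every field, the rank is therefore
$$|A|-\#\{\text{components of }(V,E)\text{ contained in }A\}.\tag{2}$$

Let $A$ and $E$ be given by sets of types. Since $k\ge3$, induction on $j$ with (T2) shows that the type of $(u,v)$ determines whether an $E$-walk of length at most $j$ joins $u$ to $v$. So the type of $u$ determines the size of its component and whether that component lies in $A$. Summing the reciprocal size over the vertices whose component lies in $A$ gives the count in (2).

(ii) Suppose all these ranks agree. By Proposition 1 and induction on the queries, every procedure over $\mathbb F_p$ receives the same answers on both graphs.

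Conversely, given $d,R,C$, define a filtration by
$$f(\sigma)=\begin{cases}0&\dim\sigma<d-1,\\ 1&\dim\sigma=d-1,\ \sigma\notin R,\\ 2&\sigma\in R,\\ 3&\sigma\in C,\\ 5&\text{otherwise.}\end{cases}\tag{3}$$
By Proposition 1, the point $(2,3)$ has multiplicity $\operatorname{rank}\partial_d[R,C]$ in the diagram of dimension $d-1$.

(iii) Ask (3) for every $d,R,C$, and output the type of the graph together with all the answers. This takes at most $D2^c$ queries. ∎

### B.3 Proof of Theorem 4 (Depth lower bound)

The board of Section 4.3 has a base graph of size $O(m)$ and has $O(mw)$ ports and slots. This gives the bound on $N$. Lemma 8 gives the bound on $c$ and shows that all $G_x$ have the same type. Part (i) follows from Lemmas 9 and 10.

For (ii), we construct sets $\{0,1\}^m=S_0\supseteq S_1\supseteq\cdots\supseteq S_L$ such that the first $\ell$ answers agree on all $G_x$ with $x\in S_\ell$. On $S_{\ell-1}$, the procedure chooses the same field and the same filtration for its $\ell$-th query. This filtration has at most $c$ values. By Proposition 1, the answer is determined by ranks of $\partial_1$ and by at most $c^2$ ranks of $\partial_2$, each defined by sets of types.

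The ranks of $\partial_1$ do not depend on $x$, by Proposition 3(i). By Lemmas 8 and 10, each rank of $\partial_2$ is the same for all $x$ but at most one. Remove these exceptions from $S_{\ell-1}$ to obtain $S_\ell$. Then $|S_L|\ge2^m-Lc^2$, and the output is constant on $S_L$. ∎

### B.4 Proof of Corollary 5 (Random initialization)

Put $\varepsilon=Lc^2/2^m$. We may assume $\varepsilon<1/2$. By Lemma 2 and Theorem 4, each network $\Phi$ has a majority value on the graphs $G_x$, and differs from it on at most an $\varepsilon$ fraction of them. A separated pair must contain one of these exceptions, which proves the first claim.

For $z\in\{0,1\}^m$, exchange the labels of the two branches, including their gadgets, in every diamond with $z_i=1$. This turns each $G_x$ into a copy of $G_{x\oplus z}$. Under the invariance hypothesis, the law of $(\Phi(G_x))_x$ is therefore invariant under translations of $x$. All $x$ are then exceptional with the same probability, which is at most $\varepsilon$. A union bound proves the second claim. ∎

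### B.5 Proof of Theorem 6 (Hardness of separation)

Let $\Psi$ be a CNF formula in variables $x_1,\dots,x_m$, with at most three literals per clause and at most three occurrences per variable. Satisfiability of such formulas is NP-hard, and under ETH it cannot be decided in time $2^{o(m)}$ [18, 22].

**The base graph.** The *named* nodes are $h_0,\dots,h_m$, two nodes $u_\ell,v_\ell$ for each literal $\ell$, and a node $g_j$ for each clause $j$. Add a *switch* edge $u_\ell v_\ell$ for each literal, and the *closing* edge $h_0h_m$. A *connector* is a path of length three with new interior nodes. Add connectors:

- from $h_{i-1}$ to $u_\ell$ and from $v_\ell$ to $h_i$, for $\ell\in\{x_i,\neg x_i\}$;
- for each clause $j$ with literals $\ell_1,\dots,\ell_e$, from $g_j$ to $u_{\neg\ell_1}$, and from $v_{\neg\ell_i}$ to $u_{\neg\ell_{i+1}}$ for $i<e$;
- between consecutive named nodes in some fixed list of them.

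This graph is triangle-free and has bounded degree. Its connector edges form a connected spanning subgraph. Orient its edges arbitrarily.

**The hidden graph.** Build a graph $T$ with a homomorphism to the base graph from the following paths. Vertices are new unless stated otherwise.

1. An *inspection path* from $s$ to $s_0$. It lies over a closed walk from $h_0$ that uses each connector edge twice and uses no other edge.
2. For each $i$ and each $\ell\in\{x_i,\neg x_i\}$, a path from $s_{i-1}$ to $s_i$. It lies over the route from $h_{i-1}$ through the switch of $\ell$ to $h_i$.
3. For each clause $j$, an *alarm path* starting at a vertex of the inspection path over $g_j$. It follows the connectors of that clause and the switches of $\neg\ell_1,\dots,\neg\ell_e$, and ends at a vertex $z_j$.

Each base node has $O(1)$ preimages.

As ports, take two copies $y^0,y^1$ of each vertex $y$ of $T$, but identify $z_j^0$ with $z_j^1$. Add one spare port to each fibre. Let all bundles be complete bipartite, and let $\Gamma$ be the product of the symmetric groups of the fibres.

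Both $M$ and $M'$ mark the two copies of each edge of $T$. Over the closing edge, $M$ marks $s^0s_m^0$ and $s^1s_m^1$, while $M'$ marks $s^0s_m^1$ and $s^1s_m^0$. The markings are comparable, and $G(M)$ and $G(M')$ have $O(m)$ simplices.

**Satisfiable formulas give (a).** Fix a satisfying assignment. Put the switches of false literals in state *none* and all other bundles in state *marked*, and let $A$ contain all ports. In the selected part of $T$, the component of $s$ contains $s_m$. It contains no $z_j$, because each clause has a true literal, whose negation cuts the alarm path. The two copies of this component stay separate under $M$ and are joined under $M'$. Lemma 9 now applies.

**Unsatisfiable formulas give (b).** We show that $\operatorname{comp}(M)=\operatorname{comp}(M')$ in every setting. Lemma 8 and Propositions 1 and 3(i) then show that all answers agree.

Because of the spare ports, the unmarked slots of a bundle connect all ports of its two fibres. We may therefore replace the state *unmarked* by *all*. We may also assume that the closing bundle is in state *marked*, since otherwise $M$ and $M'$ select the same slots. Let $Y$ be the component of $s$ in the subgraph of $T$ formed by the edges whose bundles are in state *marked*.

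Suppose $s_m\notin Y$. Exchange $y^0$ and $y^1$ for all $y\in Y$. This permutation preserves fibres, and it carries the slots selected under $M$ to those selected under $M'$. The counts agree.

Suppose $s_m\in Y$. Every edge of the inspection path separates $s$ from $s_m$ in $T$, so all connector bundles are in state *marked*. For each $i$, the switch of $x_i$ or of $\neg x_i$ is also in that state. Choose one such literal for each $i$ and make it true. This assignment falsifies some clause $j$, so the whole alarm path of $j$ is selected and $z_j\in Y$. Then $s^0,s^1,s_m^0,s_m^1$ are connected without the closing bundle, and the counts agree again.

**The remaining claims.** Since $k\ge4$, pairwise networks are procedures by Lemma 2, so both separability problems are NP-hard. By Proposition 3(ii), graphs of the same type that are separable by procedures over $\mathbb F_p$ have a certificate $(d,R,C)$. It can be checked in polynomial time, and there are $2^{O(N)}$ candidates. ∎

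## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 7 (Hidden mark)

**Equality of types.** The graph $H$ is connected and contains a $k\times k$ grid, so its treewidth is at least $k$. By [21], a robber on $H$ evades $k$ cops. In each round of that game a cop is lifted and its destination is announced. The robber then runs along a path that avoids the remaining cops.

Duplicator always fixes $a$ and $b$, and treats the projections of the other pebbles as cops. She maintains a safe robber position $u^*$ and an antisymmetric function $\varphi$ on the directed edges of $H$ such that
$$\sum_u\varphi(v,u)=[v=v_0]-[v=u^*]\qquad\text{for all }v.$$
Each pebbled $(v,\alpha)$ is matched with $(v,\alpha+\varphi(v,\cdot))$. Initially $u^*=v_0$ and $\varphi=0$.

After a pebble is lifted, let $u^*_v\ne v$ be the robber's reply to a cop landing on $v$. Obtain $\varphi_v$ from $\varphi$ by adding a unit flow along the robber's path from $u^*$ to $u^*_v$. Translation by $\varphi_v(v,\cdot)$ is a bijection from the vertices over $v$ in $W_0$ to those over $v$ in $W_1$. Duplicator plays the union of these bijections.

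If Spoiler plays over $v$, she replaces $(u^*,\varphi)$ by $(u^*_v,\varphi_v)$. The path avoids the remaining cops, so the earlier pebbles are still matched correctly. Antisymmetry ensures that adjacency is preserved.

**The case $t=0$.** Orient the faces of $B$ coherently, and orient their lifts accordingly. The vertices $a$, $b$ and $(v,0)$ span a copy of $B$ in $W_0$. The sum of its faces is the required chain.

**The case $t=1$.** Let $z$ be a 2-chain whose boundary vanishes on $R^\circ$. Suppose that faces $F,F'$ share an interior edge. They induce opposite orientations on it. So for each lift of that edge, the sum of $z$ over the lifts of $F$ containing it equals the corresponding sum for $F'$.

Two consequences follow. First, the sum $\mu$ of $z$ over all lifts of a face does not depend on the face. Second, the sum $\mu(v,\alpha)$ of $z$ over the lifts of a face $F\ni v$ that contain $(v,\alpha)$ does not depend on $F$, because the faces around $v$ are linked by interior edges at $v$.

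For $uv\in E(H)$, put $\theta(v,u)=\sum_\alpha\mu(v,\alpha)\alpha(u)$. Computing both terms in one face containing $uv$, and using the adjacency rule, gives $\theta(v,u)+\theta(u,v)=0$. Hence
$$0=\sum_v\sum_u\theta(v,u)=\sum_v\sum_\alpha\mu(v,\alpha)\,[v=v_0]=\mu.$$
The edge $ab$ lies in exactly one face of $B$, so its coefficient in $\partial z$ is $\pm\mu=0$. ∎

### C.2 Proof of Lemma 8 (Rank formula)

**Types.** On $G(M)$ and $G(M')$, Duplicator plays the identity on the frame and on the gadgets where the markings agree. On each other gadget she follows the strategy of Lemma 7. The strategies combine, because gadgets meet only in the frame and adjacency to $a$ and $b$ is determined by labels.

So the two graphs have the same type. Moreover, each simplex of the frame, or of a gadget where the markings agree, has the same type in both. Every $\gamma\in\Gamma$ also extends to an isomorphism $G(M)\to G(\gamma M)$. It follows that:

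- the type of a port $u$, or of an edge $ou$, depends only on the fibre;
- the type of a slot, or of its cone triangle, depends only on the bundle;
- the type of a gadget simplex depends only on the bundle, on whether the slot is marked, and on which simplex of $W_t$ it is.

The gadgets have constant size, so this proves the bound on the number of types.

**Ranks.** For a slot $e$, let $U_e$ be the span of the columns of $\partial_2[R,C]$ that belong to its gadget. Call $e$ *open* if $e\notin R$ or if $U_e$ contains the unit vector of row $e$. Both $\dim U_e$ and openness depend only on the bundle of $e$ and on whether $e$ is marked.

The spaces $U_e$ have disjoint supports. The intersection of their sum with the coordinate space of the frame rows is spanned by the unit vectors of the open slots in $R$. The cone columns are supported on frame rows. Therefore $\operatorname{rank}\partial_2[R,C]$ equals $\sum_e\dim U_e$ plus the rank of the cone columns in $C$ after the rows of open slots are deleted.

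If $e$ is not open and its cone triangle is in $C$, then that triangle is the only cone column with a nonzero entry in row $e$. It contributes exactly 1. The remaining cone columns lie over the set $E$ of open slots whose cone triangles are in $C$. Up to signs, they form the incidence matrix of the graph $(\text{ports},E)$, restricted to the rows $A=\{u:ou\in R\}$.

The set $A$ is a union of fibres. In each bundle, $E$ consists of no slots, the marked slots, the unmarked slots or all slots, and which case occurs does not depend on $M$. This defines a setting. By (2), the remaining columns have rank $|A|-\operatorname{comp}(M)$. All the other terms depend on $M$ only through the number of marks in each bundle. ∎

### C.3 Proof of Lemma 9 (Realization)

Let $R$ contain all frame edges and the edges $R^\circ$ of every gadget. Let $C$ contain all gadget triangles and the cone triangles of the bundles in state *marked*. Membership in $R$ and $C$ depends only on the labels of a simplex.

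By Lemma 7, the open slots are exactly the marked ones. The proof of Lemma 8 then yields the given setting, so $\operatorname{rank}\partial_2[R,C]$ differs between the two graphs.

The full matrix $\partial_2$, on the other hand, has the same positive rank in both. When all rows are kept, no slot is open, since a boundary is a cycle and cannot be supported on a single edge. Every state is then *none*, and Lemma 8 gives equal ranks. Thus
$$q=\operatorname{rank}\partial_2[R,C]\,/\operatorname{rank}\partial_2$$
differs between $G(M)$ and $G(M')$.

We now choose the parameters. Take the equivariant step to be the identity. The mean of the input over $\sigma\times\sigma$ determines the set of labels of $\sigma$. A two-layer ReLU network interpolates any function on a finite set, so $\rho$ can be chosen to produce the filtration (3) with $d=2$.

There are $\operatorname{rank}\partial_2$ finite pairs in dimension one. Their lifetimes lie in $\{1,2,3,4\}$, and exactly $\operatorname{rank}\partial_2[R,C]$ of them have lifetime 1. Set all attention logits to zero. In dimension one, embed a lifetime $\lambda$ as $(\operatorname{ReLU}(2-\lambda),1,0)$. In the other dimensions use the zero embedding. The pooled vector then contains the three coordinates $(q,1,0)$.

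LayerNorm subtracts a common number from all coordinates and divides by a positive number. If these three coordinates become $(y_1,y_2,y_3)$, then $q=(y_1-y_3)/(y_2-y_3)$. So the normalized vectors of the two graphs differ in some coordinate.

Set the gate to the constant $1/2$, and let the fusion MLP add this coordinate to the adjacency channel. The diagonal of that channel was zero, and the graphs have equally many vertices. Its diagonal sum and its diagonal maximum now both differ between them, and the output MLP can preserve the difference. ∎

### C.4 Proof of Lemma 10 (Wrong guesses reveal nothing)

Fix a setting. Call a bundle *mixing* if it is in state *all*, or if it is not an end bundle and is in state *unmarked*. The selected slots of a mixing bundle connect all ports of its two fibres, because $K_{4,4}$ minus a matching is connected.

For an end bundle, the state *unmarked* differs from *marked* only by exchanging the two end ports. These ports meet no other bundle, so we may treat such a bundle as *marked*.

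Delete the base edges in state *none*, and let $Q$ be a component of what remains. Over every edge of $Q$, each port of both fibres meets a selected slot. So every component of the selected graph over $Q$ meets every fibre of $Q$. If one of those fibres lies outside $A$, then $Q$ contributes 0 to $\operatorname{comp}(M_x)$. Otherwise it contributes the number of components over $Q$. That number is 1 if $Q$ has a mixing bundle, and 2 if $Q$ is a single end.

In all other cases, every bundle of $Q$ is in state *marked*, and those away from the ends are perfect matchings given by powers of $\pi$. The only cycles in the base graph are the diamonds, and going around one applies $\pi^{\pm1}$. The number of components over $Q$ is as follows.

| | no end in $Q$ | one end | both ends |
|---|---|---|---|
| $Q$ contains a whole diamond | number of orbits of $\pi$ | 1 | 1 |
| $Q$ is a tree | $w$ | 2 | see below |

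To verify the first row, note that without the ends the components correspond to the orbits of $\pi$. An end merges all of $X$, and also all of its complement. Some orbit meets both sets, so one component remains. In the second row, the matchings over a tree form $w$ disjoint sheets, and one end merges them into two components.

Finally, suppose $Q$ is a tree containing both ends. Its path between the ends passes through branches $g_{1,y_1},\dots,g_{m,y_m}$, for a vector $y$ that depends only on the setting. Following this path applies $\pi^j$, where $j$ is the Hamming distance between $x$ and $y$. The components correspond to the blocks of the join of the two partitions
$$\{\pi^jX,\ \mathbb Z_w\setminus\pi^jX\}\quad\text{and}\quad\{X,\ \mathbb Z_w\setminus X\}.$$
If $x=y$, the partitions coincide and there are two components. If $x\ne y$, they differ by (1), and there is one.

Only this last case depends on $x$, and at most one $Q$ contains both ends. This proves the first claim. For the second, let $A$ contain all ports, put the bundles along the path of $y$ in state *marked*, and put all others in state *none*. ∎
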